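# Sharp bounds for the spectrum of moderately large Kendall's correlation matrix under heterogeneity and their application

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shevade and Bhattacharjee showed that the limiting spectral distribution of Kendall's correlation matrix depends on the model when the observations are not identically distributed. We determine how far it can move. Suppose that the $p\times n$ data matrix has independent entries, that either of two entries in a row is equally likely to exceed the other, and that $p\to\infty$ with $p/n\to0$.

For continuous data, every eigenvalue of the centered and scaled Kendall matrix lies between its classical semicircle location and $\sqrt3$ times that location, up to a uniform error that vanishes in probability. Every factor in $[1,\sqrt3]$ occurs. We also find the sharp bounds for data with ties. For continuous data all limits are unimodal, and every limit other than the classical one has mass beyond the classical edge. Unimodality persists if the probability of a triple tie is at most $0.316$ in each row, and it can fail if this bound is raised to $0.375$.

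As an application, we obtain an acceptance band for a graphical test of independence. It is asymptotically valid under the assumptions above and requires no estimate of the individual distributions.

*Keywords:* Kendall's tau, limiting spectral distribution, heterogeneous data, stochastic order, variance profile, test of independence.

## 1. Introduction

Rank correlation matrices are attractive in high dimensions because they need no moment conditions and, for continuous i.i.d. data, have a known null distribution. The second property is lost when the observations have different distributions. This paper measures the loss at the level of eigenvalues.

The empirical spectral distribution (ESD) $\nu^{\mathbb A}$ of a symmetric $p\times p$ matrix $\mathbb A$ is the uniform measure on its eigenvalues. A weak limit of ESDs is a limiting spectral distribution (LSD). Let $\omega_\sigma$ be the centered semicircle law with variance $\sigma^2$, supported on $[-2\sigma,2\sigma]$, and let $\omega_0=\delta_0$. For a $p\times n$ data matrix $X=(X_{ki})$, Kendall's correlation matrix $\mathbb T$ has entries
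$$
T_{kl}=\frac1{n(n-1)}\sum_{i\ne j}\operatorname{Sign}(X_{ki}-X_{kj})\operatorname{Sign}(X_{li}-X_{lj}),
$$
where $\operatorname{Sign}(0)=0$. Writing $\mathrm D(\mathbb A)$ for the diagonal part of $\mathbb A$, we study
$$
\mathbb W=\tfrac32\sqrt{n/p}\,\bigl(\mathbb T-\mathrm D(\mathbb T)\bigr).
$$

For continuous i.i.d. observations with independent components and $p$ proportional to $n$, Bandeira, Lodhia and Rigollet [2] found the LSD of $\mathbb T$, and Bao [4] found the fluctuations of its largest eigenvalue. Dörnemann, Fleermann and Heiny [9] allowed ties and included the regime $p/n\to0$. In that regime the LSD of $\mathbb W$ for continuous data is $\omega_1$.

Shevade and Bhattacharjee [13] dropped the requirement of identical distributions. They assume independent entries, the balance condition $\mathbb P(X_{ki}>X_{kj})=\mathbb P(X_{ki}<X_{kj})$, and convergence of certain traces. For $p/n\to0$ they express the moments of the LSD through the limits of those traces, and they observe that heterogeneity can be mistaken for dependence. Their description does not say how far the LSD can be from $\omega_1$, in which direction it can move, or what shape it can have.

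We answer these questions using only independence and the balance condition, in the same regime. For continuous data, every LSD $\mu$ of $\mathbb W$ satisfies
$$
\omega_1(x,\infty)\le\mu(x,\infty)\le\omega_{\sqrt3}(x,\infty)\qquad\text{for all }x>0. \tag{1.1}
$$
Thus heterogeneity can only move a quantile outwards, and by a factor of at most $\sqrt3$. Both bounds are attained. Theorem 1 proves this for every eigenvalue, including the extreme ones, and gives the sharp bounds in the presence of ties. Theorem 2 shows that the lower bound in (1.1) is strict throughout $(0,2]$ unless $\mu=\omega_1$. Theorem 3 shows that $\mu$ is unimodal, and that enough ties can split its support.

The moments of an LSD are sums over trees weighted by a variance profile, as for Wigner-type matrices [15]. Bounds on the profile therefore give bounds on moments, but these do not imply (1.1). The difficulty is that the contribution of one variance to the tail can have either sign. Our main tool is a comparison theorem for general profiles, Theorem 4. Its first part says that among all profiles bounded by a constant, the constant profile maximizes every tail probability on the positive axis.

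Several earlier works are related.

- Birnbaum and Klose [5] bounded the variance of the Mann–Whitney statistic over pairs of distributions. This is a scalar precedent for our question.
- Bouchaud, Bousseyroux, Espana and Smerlak [6] found the LSD of Spearman's matrix for scale mixtures in the proportional regime, and showed that mixing increases its variance. Their binary-spin model is a random-scale analogue of our extremal example.
- For Wigner-type matrices, Erdős and Mühlbacher [10] bound the edge of the spectrum. Ajanki, Erdős and Krüger [1] give a criterion for connected support, which asks that the rows of the profile do not split into well separated groups. The profiles considered here can be block diagonal.
- The free contraction theorem in Diez [8] compares the semicircle law with equilibrium measures of uniformly convex potentials. We make no convexity assumption.

We are not aware of earlier sharp bounds for all quantiles over the class of [13]. Our results concern convergence in probability with $p/n\to0$. We do not determine the exact tie probability at which unimodality first fails.

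Section 2 contains the results and examples, Section 3 the application, and Section 4 the remaining proofs.

## 2. Bounds on empirical spectral distributions

Throughout, $p=p(n)\to\infty$ and $p/n\to0$. The laws of the entries may depend on $n$, and $n$ may be restricted to a subsequence. We write $[n]=\{1,\dots,n\}$. The first two assumptions are those of [13].

**Assumption 1.** For each $n$, the variables $X_{ki}$, $k\in[p]$, $i\in[n]$, are independent.

**Assumption 2.** $\mathbb P(X_{ki}>X_{kj})=\mathbb P(X_{ki}<X_{kj})$ for all $k,i,j$.

Let $H_k=n^{-1}\sum_i\operatorname{Law}(X_{ki})$ be the pooled law of row $k$, and put
$$
w_k=1-\sum_xH_k(\{x\})^3 .
$$
We call $1-w_k$ the *triple tie probability* of the row. It is the chance that three independent draws from $H_k$ coincide.

**Assumption W.** There are constants $0\le w_-\le w_+\le1$, with $w_+>0$, such that $w_-\le w_k\le w_+$ for all $k$ and all large $n$.

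**Remark 1.** Assumption W only fixes notation, since it always holds with $(w_-,w_+)=(0,1)$. For continuous data it holds with $w_-=w_+=1$.

Call $\mu$ a *limit law* if $\nu^{\mathbb W}\to\mu$ weakly in probability along some subsequence. Any LSD of $\sqrt{n/p}\,(\mathbb T-\mathrm D(\mathbb T))$ obtained in [13] is, after scaling by $3/2$, a limit law.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\mathbb W$. Define $Q:[0,1]\to[-2,2]$ by $\omega_1(Q(u),\infty)=u$. The classical eigenvalue locations are $Q_j=Q((j-\frac12)/p)$.

**Theorem 1.** *Suppose Assumptions 1, 2 and W hold, $p\to\infty$ and $p/n\to0$. Put $\sigma_-=w_-$ and $\sigma_+=\sqrt{3w_+}$.*

*(a) Every subsequence has a further subsequence with a limit law. Every limit law $\mu$ is symmetric and satisfies*
$$
\omega_{\sigma_-}(x,\infty)\le\mu(x,\infty)\le\omega_{\sigma_+}(x,\infty),\qquad x>0 .
$$

*(b) In probability,*
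$$
\max_{j\in[p]}\ \min_{\sigma_-\le\sigma\le\sigma_+}|\lambda_j-\sigma Q_j|\to0 .
$$

*(c) For every $\sigma\in[\sigma_-,\sigma_+]$ there are data satisfying the same assumptions, with the same $p(n)$, for which $\max_j|\lambda_j-\sigma Q_j|\to0$ in probability.*

### 2.1. Continuous observations

For continuous data, Theorem 1 gives (1.1). In terms of $\mathbb T$, it shows that
$$
\frac43-o_P(1)\le\sqrt{\frac np}\,\bigl(\lambda_{\max}(\mathbb T)-1\bigr)\le\frac4{\sqrt3}+o_P(1),
$$
and that every value in this interval occurs as a limit.

**Remark 2.** The semicircular limit in [13, Theorem 2] has a parameter $\gamma_2$, equal to $\sigma^2/9$ in our normalization. By Theorem 1 and Example 1 below, its range over continuous data is exactly $[1/9,1/3]$. The value computed numerically for the normal example in [13] is about $0.162$.

The same method gives a narrower band for Spearman's matrix.

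**Corollary 1.** *Suppose the entries are continuous, Assumptions 1 and 2 hold, $p\to\infty$ and $p/n\to0$. Let $\boldsymbol\rho$ be Spearman's rank correlation matrix. Then the three conclusions of Theorem 1 hold for $\sqrt{n/p}\,(\boldsymbol\rho-\mathbf I_p)$ in place of $\mathbb W$, with $\sigma_-=1$ and $\sigma_+=3/\sqrt5$.*

### 2.2. Shape of the LSDs

**Theorem 2.** *Under the assumptions of Theorem 1, suppose $w_->0$. Then every limit law $\mu$ has a density bounded by $1/(\pi w_-)$. Moreover, either $\mu=\omega_{w_-}$ or*
$$
\mu(x,\infty)>\omega_{w_-}(x,\infty)\qquad\text{for every }x\in(0,2w_-].
$$

For continuous data, then, any heterogeneity that changes the LSD pushes a positive fraction of the eigenvalues beyond the classical edge.

We call a symmetric law *unimodal* if it has a density that is nonincreasing on $(0,\infty)$. Its support is then an interval.

**Theorem 3.** *Under the assumptions of Theorem 1, every limit law is unimodal if*
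$$
w_++\sqrt{3w_+}<4w_- .
$$
*In particular, every limit law is unimodal if all triple tie probabilities are at most $t$, for some $t<(3-\sqrt3)/4=0.3169\ldots$. For $t=3/8$ this is false: there is then a limit law whose support has at least three components.*

The positive statement covers continuous data. It also covers all data whose pooled laws have no atom heavier than $1/2$, since then $1-w_k\le1/4$.

### 2.3. Variance profiles

Following [13], let
$$
Y_{k,i,j}=\psi_{kj}(X_{ki}),\qquad \psi_{kj}(x)=\mathbb P(X_{kj}<x)-\mathbb P(X_{kj}>x),
$$
including the case $j=i$. These variables are centered, by Assumption 2 for $j\ne i$ and by symmetry for $j=i$. Let $\mathbb G_{k,i}$ be the covariance matrix of $(Y_{k,i,j})_{j\in[n]}$. The *variance profile* of the data is the $p\times p$ matrix $S_n$ with entries
$$
s_{kl}=\frac9{n^3}\sum_{i}\operatorname{Tr}(\mathbb G_{k,i}\mathbb G_{l,i}). \tag{2.1}
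$$
The fact that the kernel comes from an order imposes two constraints on it.

**Lemma 1.** *Under Assumptions 1 and 2, $0\le s_{kl}\le3\min(w_k,w_l)$. Moreover, $S_n-ww^{\top}$ is positive semidefinite, where $w=(w_k)$.*

Let $S=(s_{kl})$ now be any symmetric $p\times p$ matrix with nonnegative entries. Write $g_\mu(z)=\int(z-x)^{-1}\mu(dx)$. By [1, Theorem 2.1], for $\operatorname{Im}z>0$ the system
$$
\frac1{g_k}=z-\frac1p\sum_ls_{kl}g_l,\qquad k\in[p], \tag{2.2}
$$
has a unique solution with all $\operatorname{Im}g_k<0$. Each $g_k$ equals $g_{\mu_k}$ for a symmetric probability measure $\mu_k$ supported on $\{|x|\le2\sqrt{\max s_{kl}}\}$. Put $\mu_S=p^{-1}\sum_k\mu_k$. If all entries of $S$ equal $\sigma^2$, then $\mu_S=\omega_\sigma$.

**Theorem 4.** *Let $S$ be symmetric with nonnegative entries, and let $\sigma>0$.*

*(a) If all $s_{kl}\le\sigma^2$, then $\mu_S(x,\infty)\le\omega_\sigma(x,\infty)$ for every $x>0$.*

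*(b) Suppose $S-ww^\top$ is positive semidefinite for a vector $w$ with all $w_k\ge\sigma$. Then $\mu=\mu_S$ satisfies, for $\operatorname{Im}z>0$,*
$$
|g_\mu(z)|\le\frac1\sigma,\qquad\text{and}\qquad \operatorname{Re}g_\mu(z)\le\frac{\operatorname{Re}z}{2\sigma^2}\quad\text{if }\operatorname{Re}z>0. \tag{2.3}
$$

*(c) If, in addition to the hypothesis of (b), $w_k+\sqrt{s_{kk}}<4\sigma$ for all $k$, then $\mu_S$ is unimodal.*

The next proposition connects $\mu_{S_n}$ with the data. Part (i) is the moment calculation of [13], arranged so that no convergence of traces is required.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, $p\to\infty$ and $p/n\to0$.*

*(i) If $\mu_{S_n}\to\mu$ weakly along a subsequence, then $\nu^{\mathbb W}\to\mu$ weakly in probability along it.*

*(ii) If $\limsup_n\max_{k,l}s_{kl}\le\sigma^2$, then $\|\mathbb W\|\le2\sigma+o_P(1)$.*

### 2.4. Examples

In all three examples the entries are independent, symmetric about $0$, and have no atoms except possibly at $0$. Assumptions 1 and 2 therefore hold. Also $\psi_{kj}(x)=\operatorname{Sign}(x)\,\mathbb P(|X_{kj}|<|x|)$, so that
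$$
\mathbb G_{k,i}(j,j')=\mathbb P\bigl(|X_{ki}|>\max(|X'_{kj}|,|X''_{kj'}|)\bigr), \tag{2.4}
$$
where $X'$ and $X''$ are independent copies of $X$.

**Example 1 (the whole band is attained).** Fix $q\in[0,1)$ and $\tau\in[0,1]$. With independent uniform variables $U_{ki}$ on $(0,1)$, put
$$
M_{ki}=\tau\,\frac in+\Bigl(1-\tau+\frac1n\Bigr)U_{ki}.
$$
Choose $r_n$ with $n^{-1}\sum_i\mathbb P(M_{ki}\le r_n)=q$, taking $r_n=0$ if $q=0$. Let $X_{ki}=\pm M_{ki}\mathbf 1(M_{ki}>r_n)$, with independent fair signs. Every row has $w_k=1-q^3$. The rows are identically distributed, so all entries of $S_n$ are equal.

Let $U_0,U,U',U''$ be independent and uniform on $(0,1)$. The pooled law of the $M_{ki}$ converges to the law of $\tau U_0+(1-\tau)U$, whose distribution function is continuous and strictly increasing on $[0,1]$. Hence $r_n$ converges to its $q$-quantile $r_\tau\in[0,1)$, which is continuous in $\tau$. By (2.4) and dominated convergence, the entries of $S_n$ converge to $s(\tau)=9\int_{[0,1]^3}\Gamma_\tau^2$, where
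$$
\Gamma_\tau(x,y,y')=\mathbb P\Bigl(\tau x+(1-\tau)U>\max\{\tau y+(1-\tau)U',\ \tau y'+(1-\tau)U'',\ r_\tau\}\Bigr).
$$
For almost every $(x,y,y')$ this is continuous in $\tau\in[0,1]$, so $s(\tau)$ is continuous. At the endpoints,
$$
\Gamma_0=\frac{1-q^3}3,\qquad \Gamma_1=\mathbf 1\bigl(x>\max(y,y',q)\bigr).
$$
Thus $s(0)=(1-q^3)^2$ and $s(1)=3(1-q^3)$. Every $\sigma^2$ between these values equals some $s(\tau)$. Proposition 1 then gives $\nu^{\mathbb W}\to\omega_\sigma$ and $\|\mathbb W\|\le2\sigma+o_P(1)$.

The quantity $n^{-2}\sum_i\operatorname{Tr}\mathbb G_{k,i}$ converges for the same reason. These examples therefore also satisfy Assumption 3A of [13].

In the next two examples, $Z_{ki}$ are independent standard normal variables. There are two types of rows, in rational limiting proportions, and the four block values of $S_n$ converge. By the moment formula (4.2) below, $\mu_{S_n}$ converges to the law $\mu_S$ of the limiting block profile. By uniqueness, the solution of (2.2) for that profile is constant on each type.

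**Example 2 (a continuous model with an explicit non-semicircular LSD).** Let $X_{ki}=2^iZ_{ki}$ for $k\le\alpha p$, and let $X_{ki}=2^{-i}Z_{ki}$ otherwise. Suppose $(i,j,j')/n$ tends to a point $(x,y,y')$ with distinct coordinates. Then (2.4) tends to $\mathbf 1(x>\max(y,y'))$ for the first type and to $\mathbf 1(x<\min(y,y'))$ for the second. So $s_{kl}\to3$ within each type and $s_{kl}\to0$ between types. The system (2.2) decouples, and the LSD is
$$
\alpha\,\omega_{\sqrt{3\alpha}}+(1-\alpha)\,\omega_{\sqrt{3(1-\alpha)}} .
$$
For $\alpha=1$, normal data attain the upper bound in (1.1). For $\alpha\in(0,1)\setminus\{1/2\}$, the density has an infinite one-sided derivative in the interior of its support. Hence unimodality in Theorem 3 cannot be strengthened to log-concavity, even for continuous data.

**Example 3 (ties can split the support).** Let $q=0.721$, so that $q^3<3/8$. A fraction $\varepsilon$ of the rows (type 1) have $X_{ki}=2^iZ_{ki}$. The other rows (type 0) have the same form, except that each entry is independently replaced by $0$ with probability $q$. The triple tie probabilities are $0$ and $q^3$.

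For type 0, the limit of (2.4) is $1-q$, $(1-q)q$ or $(1-q)q^2$, according as $x$ is the largest, middle or smallest of $x,y,y'$. The limiting block values are therefore
$$
s_{00}=3(1-q)^2(1+q^2+q^4),\qquad s_{01}=3(1-q),\qquad s_{11}=3 .
$$
Since $2(1-q)(1+q^2+q^4)=0.9988\ldots<1$, we have $s_{01}>2s_{00}$. With $\pi_0=1-\varepsilon$ and $\pi_1=\varepsilon$, system (2.2) becomes
$$
1/g_a=z-\pi_0s_{a0}g_0-\pi_1s_{a1}g_1,\qquad a=0,1, \tag{2.5}
$$
and the LSD is $\mu=\pi_0\mu_0+\pi_1\mu_1$.

First take $\varepsilon=0$ and a real point $z=E>2\sqrt{s_{00}}$. The first equation has the solution $g_0=g_{\omega_{\sqrt{s_{00}}}}(E)\in(0,s_{00}^{-1/2})$. As $E\downarrow2\sqrt{s_{00}}$,
$$
E-s_{01}g_0\to\frac{2s_{00}-s_{01}}{\sqrt{s_{00}}}<0 .
$$
Fix $E$ close enough to $2\sqrt{s_{00}}$ that $g_1<0$. The nonnegative matrix $A=(g_a^2s_{ab}\pi_b)_{a,b}$ has spectral radius $s_{00}g_0^2<1$. The Jacobian of (2.5) is $-\operatorname{diag}(g_a^{-2})(I-A)$, so the implicit function theorem applies.

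For small $\varepsilon>0$ it gives a solution that is analytic near $E$ and real on the real axis. This solution still has $g_1(E)<0$, and $A$ still has spectral radius below $1$. The derivative $g'=-\sum_{r\ge0}A^rg^2$ then has negative components at real points near $E$. Thus $\operatorname{Im}g_a<0$ just above the axis, and by uniqueness this is the solution that defines $\mu$.

By Stieltjes inversion, $\mu$ has no mass near $E$. Since $g_{\mu_1}(E)<0$, it has mass to the right of $E$. For small $\varepsilon$ it also has mass in $(-E,E)$, because $\mu\to\omega_{\sqrt{s_{00}}}$ as $\varepsilon\to0$ by (4.2). By symmetry, its support has at least three components.

## 3. Test of Independence

The graphical procedure of [13] compares the observed spectrum with that of a simulated reference matrix. This requires the laws of the entries, which that paper proposes to estimate by clustering. Theorem 1 gives a band that needs only counts of ties.

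**Graphical testing procedure.**

1. For each row compute $\hat w_k=1-n^{-3}\#\{(i,j,j'):X_{ki}=X_{kj}=X_{kj'}\}$.
2. Put $\hat\sigma_-=\min_k\hat w_k$ and $\hat\sigma_+=(3\max_k\hat w_k)^{1/2}$.
3. Plot $\lambda_j$ against $Q_j$, together with the lines through the origin of slopes $\hat\sigma_-$ and $\hat\sigma_+$.
4. For a fixed tolerance $\delta>0$, reject if
$$
K_n:=\max_j\ \min_{\hat\sigma_-\le\sigma\le\hat\sigma_+}|\lambda_j-\sigma Q_j|>\delta .
$$

**Corollary 2.** *Let $p\to\infty$ and $p/n\to0$.*

*(a) Under Assumptions 1 and 2, the rejection probability tends to $0$.*

*(b) Suppose instead that the columns are i.i.d. with continuous marginals, and that $\sqrt{n/p}\,(\lambda_{\max}(\mathbb E\mathbb T)-1)\to\infty$. Then the rejection probability tends to $1$.*

*Proof.* (a) We have $|\mathbb E\hat w_k-w_k|\le3/n$, and changing one entry changes $\hat w_k$ by at most $3/n$. The bounded differences inequality and a union bound give $\max_k|\hat w_k-w_k|\to0$ in probability. Pass to a subsequence on which $\min_kw_k$ and $\max_kw_k$ converge. Now apply Theorem 1(b) with $w_\pm$ arbitrarily close to the two limits.

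(b) Let $v$ be a unit eigenvector for $\lambda=\lambda_{\max}(\mathbb E\mathbb T)$. Then $v^\top\mathbb Tv$ is a U-statistic of order two, with mean $\lambda$ and kernel taking values in $[0,p]$. Its variance is at most $2p\lambda/n$. Hence $\lambda_1\ge\frac32\sqrt{n/p}\,(\lambda-1)-O_P(\sqrt\lambda)$, which tends to infinity in probability. ∎

**Optimality.** By Theorem 1(c), no band determined by the extreme tie probabilities can be asymptotically narrower at any quantile and remain valid. For continuous data, Theorem 2 shows that the classical band $\sigma=1$ rejects, for small enough $\delta$, whenever the null model has an LSD different from $\omega_1$.

**Limitations.** The band protects against the whole class, so it is conservative for any one model. It is a first-order statement and does not provide an exact nonzero significance level.

## 4. Technical details

### 4.1. Proof of Lemma 1

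The functions $\psi_{kj}$ are nondecreasing and bounded by $1$. Two nondecreasing functions of one random variable have nonnegative covariance, by Chebyshev's inequality. Hence
$$
0\le\mathbb G_{k,i}(j,j')\le1 .
$$
We next use the identity that underlies the classical variance formula for Kendall's $\tau$. For all real $x,y,z$,
$$
\begin{aligned}
&\operatorname{Sign}(x-y)\operatorname{Sign}(x-z)+\operatorname{Sign}(y-x)\operatorname{Sign}(y-z)\\
&\qquad+\operatorname{Sign}(z-x)\operatorname{Sign}(z-y)=1-\mathbf 1(x=y=z).
\end{aligned}
$$
Let $\zeta,\zeta',\zeta''$ be independent with law $H_k$. Since the $Y_{k,i,j}$ are centered, the identity and exchangeability give
$$
\frac1{n^3}\sum_{i,j,j'}\mathbb G_{k,i}(j,j')=\mathbb E\bigl[\operatorname{Sign}(\zeta-\zeta')\operatorname{Sign}(\zeta-\zeta'')\bigr]=\frac{w_k}3 .
$$
Regard $f_k=3\mathbb G_{k,i}(j,j')$ as a function of a uniform random triple $(i,j,j')$. Then $0\le f_k\le3$, $\mathbb Ef_k=w_k$ and $s_{kl}=\mathbb Ef_kf_l$. The bounds on $s_{kl}$ follow, and $S_n-ww^\top$ is the covariance matrix of $(f_k)$. ∎

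### 4.2. Proof of Proposition 1

We work in a setting that also covers Spearman's matrix. Let $y_{ki}$ be independent centered random vectors in a Euclidean space, with $|y_{ki}|\le1$ and covariance matrices $C_{ki}$. Define
$$
B_{kl}=\mathbf 1(k\ne l)\sum_iy_{ki}^\top y_{li},\qquad \mathbb V=\frac{3B}{\sqrt{np}},\qquad s_{kl}=\frac9n\sum_i\operatorname{Tr}(C_{ki}C_{li})\in[0,9].
$$
For Kendall's matrix take $y_{ki}=n^{-1/2}(Y_{k,i,j})_{j\in[n]}$, which recovers (2.1).

#### 4.2.1. Hoeffding's decomposition

We use the decomposition of [12] as in [13]. For $k\ne l$ and $i<j$, put
$$
h_{ij}=\operatorname{Sign}(X_{ki}-X_{kj})\operatorname{Sign}(X_{li}-X_{lj})-Y_{k,i,j}Y_{l,i,j}-Y_{k,j,i}Y_{l,j,i}.
$$
By Assumptions 1 and 2, $h_{ij}$ has conditional mean zero given column $i$, and also given column $j$. The $h_{ij}$ are therefore orthogonal, and they are bounded by $3$. Moreover,
$$
\Bigl|T_{kl}-\frac2nB_{kl}-\binom n2^{-1}\sum_{i<j}h_{ij}\Bigr|\le\frac4n .
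$$
Thus $\mathbb E(T_{kl}-2B_{kl}/n)^2=O(n^{-2})$, uniformly in $k\ne l$. It follows that
$$
\mathbb E\|\mathbb W-\mathbb V\|^2\le\mathbb E\operatorname{Tr}(\mathbb W-\mathbb V)^2=O(p/n)\to0 .
$$
So it suffices to prove both assertions for $\mathbb V$.

#### 4.2.2. Moments of $\mathbb V$

With $k_{m+1}=k_1$,
$$
\operatorname{Tr}B^m=\sum_{\substack{k_1,\dots,k_m\\k_t\ne k_{t+1}}}\ \sum_{i_1,\dots,i_m}\ \prod_{t=1}^my_{k_ti_t}^\top y_{k_{t+1}i_t}. \tag{4.1}
$$
Each term describes a closed walk in a bipartite graph, along the edges $(k_t,i_t)$ and $(k_{t+1},i_t)$. If an edge is used only once, the term is linear in an independent centered vector and has mean zero.

Fix $m$, and consider a remaining walk with $r$ distinct rows and $c$ distinct columns. Its graph is connected and has at most $m$ edges, so $r+c\le m+1$. Since $k_t\ne k_{t+1}$, each column occurs at least twice among the $i_t$, so $c\le m/2$. Such walks contribute
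$$
O\bigl(p^{r-1}n^c(np)^{-m/2}\bigr)=O\bigl(p^{\,r+c-m-1}(p/n)^{m/2-c}\bigr)
$$
to $p^{-1}\mathbb E\operatorname{Tr}\mathbb V^m$. Only the case $m=2c$, $r=c+1$ survives.

In that case the graph is a tree, every edge is used twice, and every column vertex has degree two. Suppressing the column vertices leaves a rooted plane tree with $c$ edges. An edge $\{k,l\}$ with column $i$ contributes $\mathbb E(y_{ki}^\top y_{li})^2=\operatorname{Tr}(C_{ki}C_{li})$. Allowing labels to coincide changes the normalized sum by $O(1/p)$. Hence the odd moments tend to zero, and $p^{-1}\mathbb E\operatorname{Tr}\mathbb V^{2c}$ differs by $o(1)$ from
$$
\sum_{\mathcal T}\ p^{-c-1}\sum_{k:\,V(\mathcal T)\to[p]}\ \prod_{\{u,v\}\in E(\mathcal T)}s_{k(u)k(v)}=\int x^{2c}\,\mu_S(dx). \tag{4.2}
$$
Here $\mathcal T$ ranges over rooted plane trees with $c$ edges. For the equality in (4.2), write (2.2) as $zg_k=1+g_k\,p^{-1}\sum_ls_{kl}g_l$ and expand in $1/z$. The coefficients obey the recursion obtained by cutting a tree at the first edge of its root.

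The covariance of two terms of (4.1) vanishes unless the walks share an edge and every edge is used at least twice in total. Then $r+c\le2m+1$ and $c\le m$ for their union. The same count gives $\operatorname{Var}(p^{-1}\operatorname{Tr}\mathbb V^m)=O(1/p)$. All the laws $\mu_S$ are supported in $[-6,6]$, so the method of moments proves (i).

#### 4.2.3. Norm of $\mathbb V$

It suffices to treat the case where $\max s_{kl}\le\sigma^2$ for large $n$, with $0<\sigma\le3$. We compare high moments with those of an i.i.d. matrix of a different size, an idea used by Bandeira and van Handel [3]. Put
$$
\beta=\sigma^2/9,\qquad m=2\lceil\sqrt p\,\rceil,\qquad N=\lceil n\beta^3\rceil+m .
$$

Group the terms of (4.1) by the row sequence $\mathbf k$ and by the partition $\pi$ of $[m]$ according to the value of $i_t$. Call $(\mathbf k,\pi)$ *admissible* if, for each block $b$, no row occurs exactly once in the list $(k_t,k_{t+1})_{t\in b}$. Other terms have mean zero.

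For an admissible pair, the mean factors over the blocks, and no block is a singleton. A block of size two gives a factor $\operatorname{Tr}(C_{ki}C_{li})\ge0$, whose sum over $i$ is at most $\beta n$. A larger block gives a factor of modulus at most $1$. In either case, the sum over $i$ of the modulus is at most $n\beta^{3-|b|}$. Therefore
$$
\mathbb E\operatorname{Tr}B^m\le\beta^{-m}\sum_{(\mathbf k,\pi)\text{ admissible}}(n\beta^3)^{|\pi|}.
$$

Let $\xi$ equal $2$ with probability $1/5$ and $-1/2$ otherwise. Then $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $\mathbb E\xi^d\ge1$ for all $d\ge2$. Let $\Xi$ be a $p\times N$ matrix of independent copies of $\xi$, and put $B_*=\Xi\Xi^\top-\mathrm D(\Xi\Xi^\top)$. For $B_*$, every term of (4.1) has nonnegative mean, and each admissible pair contributes at least $(N-m)^{|\pi|}$. Hence
$$
\mathbb E\operatorname{Tr}B^m\le\beta^{-m}\,\mathbb E\operatorname{Tr}B_*^m . \tag{4.3}
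$$

Chen and Pan [7, Theorem 1] proved that, for i.i.d. entries with mean $0$, variance $1$ and finite fourth moment,
$$
\frac{\|\Xi\|^2-N}{2\sqrt{Np}}\to1\quad\text{almost surely, when }p\to\infty,\ N=N(p),\ p/N\to0 .
$$
By passing to subsequences on which $p$ is strictly increasing, we get this convergence in probability for our sequence. So a median $\kappa$ of $\|\Xi\|$ satisfies $\kappa^2=N+(2+o(1))\sqrt{Np}$.

The norm is a convex $1$-Lipschitz function of the bounded independent entries. Talagrand's inequality [14] gives $\mathbb P(\|\Xi\|>\kappa+t)\le4e^{-c_0t^2}$ for an absolute constant $c_0>0$. Thus $R=(\|\Xi\|-\kappa)_+$ has $L^{m+1}$ norm $O(\sqrt m)$. By Hoeffding's inequality, $R'=\max_k|(\Xi\Xi^\top)_{kk}-N|$ has $L^{m+1}$ norm $O(p^{1/(m+1)}\sqrt{Nm})$. Now
$$
0\le\lambda_{\max}(B_*)\le\kappa^2-N+2\kappa R+R^2+R' .
$$
Since $m=o(p)$ and $p^{1/m}\to1$, the $L^{m+1}$ norm of $\lambda_{\max}(B_*)$ is at most $(2+o(1))\sqrt{Np}$.

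The integer $m+1$ is odd and $\mathbb E\operatorname{Tr}B_*^{m+1}\ge0$. So the negative eigenvalues contribute no more to the expected absolute moment of order $m+1$ than the positive ones do. Hence
$$
\mathbb E\|B_*\|^{m+1}\le2p\,\mathbb E\lambda_{\max}(B_*)^{m+1}.
$$
Combining this with (4.3) and $N/n\to\beta^3$ gives
$$
(\mathbb E\|\mathbb V\|^m)^{1/m}\le\frac3{\beta\sqrt{np}}\,(2+o(1))\sqrt{Np}=2\sigma+o(1).
$$
Markov's inequality proves (ii). ∎

### 4.3. Proof of Theorem 4

#### 4.3.1. Preliminaries

Products and quotients of vectors are taken componentwise. Write $\langle x\rangle=p^{-1}\sum_kx_k$ and $(\mathcal Sx)_k=p^{-1}\sum_ls_{kl}x_l$. For real vectors put $\langle x,y\rangle=\langle xy\rangle$ and $\|x\|^2=\langle x^2\rangle$.

Let $z=E+\mathrm i\eta$ with $\eta>0$. Write the solution of (2.2) as $g=a-\mathrm ib$, with $b>0$, and put $h=|g|$. Then
$$
a/h^2=E-\mathcal Sa,\qquad b/h^2=\eta+\mathcal Sb . \tag{4.4}
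$$
As in [1], introduce the symmetric operator $Fx=h\,\mathcal S(hx)$, whose matrix has nonnegative entries. The second equation in (4.4) reads $F(b/h)=b/h-\eta h$. So $F$ strictly decreases every component of a positive vector, and the Perron–Frobenius theorem gives
$$
\|F\|<1. \tag{4.5}
$$
The operator $x\mapsto g\,\mathcal S(gx)$ has the same norm as $F$, so $\operatorname{diag}(g^{-2})-\mathcal S$ is invertible. By the implicit function theorem and uniqueness, $g$ depends smoothly on $S$, including at matrices with zero entries.

Let $L_\mu(z)=\int\log(z-x)\,\mu(dx)$, with arguments in $(0,\pi)$. Integration by parts gives
$$
\operatorname{Im}L_\mu(E+\mathrm i\eta)=\int_{\mathbb R}\mu(x,\infty)\,\frac{\eta\,dx}{(E-x)^2+\eta^2}. \tag{4.6}
$$
Thus $\pi^{-1}\operatorname{Im}L_\mu$ is a smoothed tail of $\mu$. We also have
$$
L_{\mu_S}(z)=\langle\log(1/g)\rangle+z\langle g\rangle-\tfrac12\langle g\,\mathcal Sg\rangle-1 . \tag{4.7}
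$$
Formulas of this type are standard; see [11]. To verify (4.7), note that its right side is stationary in $g$ by (2.2). Both sides therefore have $z$-derivative $\langle g\rangle$, and both equal $\log z+o(1)$ at infinity.

By the same stationarity, the derivative of $\operatorname{Im}L_{\mu_S}(z)$ in a symmetric direction $(\dot s_{kl})$ is
$$
\frac1{2p^2}\sum_{k,l}\dot s_{kl}\,d_{kl},\qquad d_{kl}:=a_kb_l+a_lb_k . \tag{4.8}
$$
The $a_k$ can be negative when $E>0$, as Example 3 shows. So the smoothed tail is not monotone in the entries of $S$.

#### 4.3.2. Proof of (a)

Fix $E,\eta>0$. Let $S$ maximize $\operatorname{Im}L_{\mu_S}(z)$ over the compact set of symmetric $p\times p$ matrices with entries in $[0,\sigma^2]$. By (4.8),
$$
d_{kl}>0\ \Rightarrow\ s_{kl}=\sigma^2,\qquad\qquad d_{kl}<0\ \Rightarrow\ s_{kl}=0 .
$$
Let $J_+=\{k:a_k>0\}$, and let $J_-$ be its complement. Then $s_{kl}=\sigma^2$ on $J_+\times J_+$, and $s_{kl}d_{kl}=0$ on $J_-\times J_-$. We show that $J_-$ is empty.

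The imaginary part of $zg=1+g\,\mathcal Sg$ gives
$$
Eb_k-\eta a_k=\frac1p\sum_ls_{kl}d_{kl}.
$$
Sum this over $J_+$, subtract the sum over $J_-$, and divide by $p$. The terms with one index in each set cancel. With $a_\pm=p^{-1}\sum_{k\in J_\pm}a_k$, and $b_\pm$ defined likewise, we obtain
$$
2\sigma^2a_+b_+=Eb_+-\eta a_+-Eb_-+\eta a_-\le Eb_+ .
$$
Hence $\sigma^2a_+\le E/2$, which also holds trivially if $J_+$ is empty. By (4.4), for every $k$,
$$
a_k/h_k^2=E-(\mathcal Sa)_k\ge E-\sigma^2a_+\ge E/2>0 .
$$
So $J_-$ is empty, and the maximizer is the constant matrix.

It follows that $\operatorname{Im}L_{\mu_S}(z)\le\operatorname{Im}L_{\omega_\sigma}(z)$ for every $S$ with entries in $[0,\sigma^2]$. As $\eta\downarrow0$, the left side tends to $\pi\mu_S(E,\infty)+\frac\pi2\mu_S(\{E\})$, and the right side tends to $\pi\omega_\sigma(E,\infty)$. This proves (a).

#### 4.3.3. Proof of (b)

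Put $u=wh$. The hypothesis gives $\langle x,Fx\rangle\ge\langle u,x\rangle^2$ for real $x$. By (4.5), $\|u\|\le1$. Hence
$$
|g_\mu(z)|\le\|h\|\le\|u\|/\sigma\le1/\sigma .
$$
The first equation in (4.4) reads $(I+F)(a/h)=Eh$. Inversion reverses the order of positive definite operators, and $I+F\succeq I+u\langle u,\cdot\rangle$. For $E>0$, therefore,
$$
\frac{\operatorname{Re}g_\mu(z)}E=\langle h,(I+F)^{-1}h\rangle\le\|h\|^2-\frac{\langle h,u\rangle^2}{1+\|u\|^2}\le\|h\|^2-\frac{\sigma^2}2\|h\|^4\le\frac1{2\sigma^2}.
$$

#### 4.3.4. Proof of (c)

We first show that all $a_k$ are positive throughout the quadrant $E,\eta>0$. Since $S-ww^\top$ is positive semidefinite, there are Euclidean vectors $v_k$ and a unit vector $e$ with
$$
v_k^\top v_l=s_{kl},\qquad v_k^\top e=w_k .
$$
Suppose all $a_k\ge0$ at some point of the quadrant, and put $\bar v=(pE)^{-1}\sum_ka_kv_k$. Multiply the first equation in (4.4) by $a$ and average. By (4.5),
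$$
E\langle a\rangle=\|a/h\|^2+\langle a,\mathcal Sa\rangle\ge2\langle a,\mathcal Sa\rangle=2E^2|\bar v|^2 .
$$
Since $a\ge0$, it follows that $\bar v^\top e\ge\sigma\langle a\rangle/E\ge2\sigma|\bar v|^2$. Equivalently, $\bar v$ lies in the ball with center $e/(4\sigma)$ and radius $1/(4\sigma)$. Therefore
$$
\frac{(\mathcal Sa)_k}E=v_k^\top\bar v\le\frac{w_k+\sqrt{s_{kk}}}{4\sigma}<1,
$$
and (4.4) gives $a_k>0$ for all $k$.

The set on which all $a_k>0$ is thus both open and closed in the quadrant. It contains the points with $E$ to the right of the supports of all the $\mu_k$. Hence it is the whole quadrant.

Differentiating (2.2) in $z$ gives $g^{-2}g'-\mathcal Sg'=-1$. Multiply by $\overline{g'}$, average, and take imaginary parts. Since $\mathcal S$ is real and symmetric, on the quadrant
$$
\operatorname{Im}g_\mu'(z)=\bigl\langle|g'|^2\operatorname{Im}g^{-2}\bigr\rangle=\bigl\langle2|g'|^2ab/h^4\bigr\rangle\ge0 .
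$$
The convolution of $\mu_S$ with the Cauchy law of scale $\eta$ has density $-\pi^{-1}\operatorname{Im}g_\mu(x+\mathrm i\eta)$. This density is therefore nonincreasing for $x>0$. Letting $\eta\downarrow0$ shows that the distribution function of $\mu_S$ is concave on $(0,\infty)$. By (b) and Stieltjes inversion, $\mu_S$ has a density, so it is unimodal. ∎

### 4.4. From the Cauchy transform to the tail

The following lemma is a boundary point argument in the style of Hopf, written directly with the Poisson kernel.

**Lemma 2.** *Let $\mu$ be a symmetric, compactly supported probability measure satisfying (2.3). Then $\mu$ has a density bounded by $1/(\pi\sigma)$. Either $\mu=\omega_\sigma$, or $\mu(x,\infty)>\omega_\sigma(x,\infty)$ for all $x\in(0,2\sigma]$.*

*Proof.* The density bound follows from Stieltjes inversion. The function $\Delta(x)=\mu(x,\infty)-\omega_\sigma(x,\infty)$ is continuous, odd and compactly supported. It is nonnegative on $[2\sigma,\infty)$.

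Suppose $\Delta\le0$ at some point of $(0,2\sigma]$. Then $d=\min_{x\ge0}\Delta(x)\le0$ is attained at some $E\in(0,2\sigma]$. Put
$$
\phi(\eta)=\pi^{-1}\operatorname{Im}(L_\mu-L_{\omega_\sigma})(E+\mathrm i\eta).
$$
By (4.6), $\phi(0+)=d$. The function $g_{\omega_\sigma}$ extends continuously to the real line, and its real part at $E$ is $E/(2\sigma^2)$. So (2.3) gives
$$
\pi\phi'(\eta)=\operatorname{Re}(g_\mu-g_{\omega_\sigma})(E+\mathrm i\eta)\le o(1)\qquad(\eta\downarrow0).
$$
Hence $\limsup_{\eta\downarrow0}(\phi(\eta)-d)/\eta\le0$.

On the other hand, since $\Delta$ is odd, $\phi(\eta)=\int_0^\infty P_\eta(x)\Delta(x)\,dx$, where
$$
P_\eta(x)=\frac\eta\pi\Bigl(\frac1{(E-x)^2+\eta^2}-\frac1{(E+x)^2+\eta^2}\Bigr)\ge0,\qquad \int_0^\infty P_\eta\le1 .
$$
As $d\le0$, we have $\phi(\eta)-d\ge\int_0^\infty P_\eta\,(\Delta-d)$. Fatou's lemma yields
$$
\int_0^\infty\Bigl(\frac1{(E-x)^2}-\frac1{(E+x)^2}\Bigr)(\Delta(x)-d)\,dx\le0 .
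$$
The kernel is positive and $\Delta\ge d$, so $\Delta\equiv d$ on $(0,\infty)$. Compact support forces $d=0$, and so $\mu=\omega_\sigma$. ∎

### 4.5. Proofs of Theorems 1–3

**Theorem 1(a) and Theorem 2.** By Lemma 1, all $s_{kl}\le\sigma_+^2$ for large $n$. So the $\mu_{S_n}$ are symmetric and supported in $[-2\sigma_+,2\sigma_+]$. By compactness and Proposition 1(i), every subsequence has a further subsequence with a limit law, and every limit law is a subsequential limit of $\mu_{S_n}$.

The bound in Theorem 4(a) passes to weak limits, because $(x,\infty)$ is open. This gives the upper bound. The lower bound is trivial if $w_-=0$. If $w_->0$, then Lemma 1 and Theorem 4(b) give (2.3) with $\sigma=w_-$, and (2.3) also passes to weak limits. Lemma 2 now proves Theorem 2 and the lower bound.

**Theorem 1(b).** It suffices to work along a subsequence with a limit law $\mu$. Put $\Phi(u)=\max(\sigma_-Q(u),\sigma_+Q(u))$. Then
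$$
\mu(\Phi(u),\infty)\le u,\qquad u\in[0,1].
$$
For $u\le1/2$ this follows from the upper bound in (a) and symmetry. For $u>1/2$, the left side equals $1-\mu[\sigma_-Q(1-u),\infty)$. We then use the lower bound in (a), or symmetry if $\sigma_-=0$.

Let $\delta$ be the reciprocal of a positive integer. By weak convergence and Proposition 1(ii), with probability tending to one,
$$
\nu^{\mathbb W}[\Phi(u)+\delta,\infty)\le u+\delta\quad\text{for }u=0,\delta,\dots,1,\qquad\text{and}\qquad\lambda_1\le\Phi(0)+\delta .
$$
If $j/p>\delta$, choose a grid point $u$ with $u+\delta<j/p\le u+2\delta$. Then $\lambda_j\le\Phi(u)+\delta$. If $j/p\le\delta$, the same inequality holds with $u=0$. Since $\Phi$ is uniformly continuous and $\delta$ is arbitrary,
$$
\lambda_j\le\max(\sigma_-Q_j,\sigma_+Q_j)+o_P(1)\qquad\text{uniformly in }j .
$$
The matrix $-\mathbb W$ has the same norm and the same limit law, and $Q_{p+1-j}=-Q_j$. Applying the argument to $-\mathbb W$ gives the matching lower bound.

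**Theorem 1(c).** For $\sigma=0$, take all entries equal to zero. Otherwise let $w=\min(\sigma,w_+)$. Then $w\in[w_-,w_+]$ and $w\le\sigma\le\sqrt{3w}$. Example 1 with $q=(1-w)^{1/3}$ gives data with $\nu^{\mathbb W}\to\omega_\sigma$ and $\|\mathbb W\|\le2\sigma+o_P(1)$. Repeat the proof of (b) with $\Phi=\sigma Q$.

**Theorem 3.** By Lemma 1, $w_k+\sqrt{s_{kk}}\le w_++\sqrt{3w_+}<4w_-$. Theorem 4(c), with $\sigma=w_-$, shows that the distribution functions of the $\mu_{S_n}$ are concave on $(0,\infty)$. Limit laws inherit this property, and they have densities by Theorem 2. Taking $w_+=1$ and $w_-=1-t$ gives the stated range of $t$. Example 3 proves the last assertion. ∎

### 4.6. Proof of Corollary 1

Put $r_{ki}=n^{-1}\sum_j\operatorname{Sign}(X_{ki}-X_{kj})$. For continuous data,
$$
\rho_{kl}=\frac{3n}{n^2-1}\sum_ir_{ki}r_{li}.
$$
In Section 4.2 take the scalars
$$
y_{ki}=\frac1n\sum_jY_{k,i,j}=2H_k(-\infty,X_{ki}]-1 .
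$$
Conditioning on $X_{ki}$ shows that $e_{ki}=r_{ki}-y_{ki}$ satisfies $\mathbb Ee_{ki}^2\le1/n$. So the row vector $e_k$ has $\mathbb E|e_k|^2\le1$.

For $k\ne l$, the row vector $y_l$ is independent of $e_k$ and has independent centered entries bounded by $1$. Thus $\mathbb E(e_k^\top y_l)^2\le1$. Also $\mathbb E(e_k^\top e_l)^2\le\mathbb E|e_k|^2\,\mathbb E|e_l|^2\le1$. Therefore $\mathbb E(\rho_{kl}-3B_{kl}/n)^2=O(n^{-2})$, and
$$
\mathbb E\bigl\|\sqrt{n/p}\,(\boldsymbol\rho-\mathbf I_p)-\mathbb V\bigr\|^2=O(p/n).
$$

Proposition 1 consequently holds with $s_{kl}=9n^{-1}\sum_ic_{ki}c_{li}$, where $c_{ki}=\mathbb Ey_{ki}^2$. The pooled law of the $y_{ki}$ in each row is uniform on $(-1,1)$. Hence
$$
\frac1n\sum_ic_{ki}=\frac13,\qquad \frac1n\sum_ic_{ki}^2\le\frac1n\sum_i\mathbb Ey_{ki}^4=\frac15 .
$$
It follows that $S-\mathbf 1\mathbf 1^\top$ is positive semidefinite and, by Cauchy–Schwarz, that $s_{kl}\le9/5$. The proofs of Theorem 1(a) and (b) now apply unchanged.

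For sharpness, use Example 1 with $q=0$. Since $c_{ki}=n^{-2}\sum_{j,j'}\mathbb G_{k,i}(j,j')$, the entries of the profile converge to
$$
9\int_0^1\Bigl(\int_{[0,1]^2}\Gamma_\tau(x,y,y')\,dy\,dy'\Bigr)^2dx .
$$
This is continuous in $\tau$. It equals $1$ at $\tau=0$ and $9\int_0^1x^4\,dx=9/5$ at $\tau=1$. ∎

## References

[1] O. H. Ajanki, L. Erdős, T. Krüger, Quadratic vector equations on complex upper half-plane, *Mem. Amer. Math. Soc.* 261 (2019). arXiv:1506.05095.

[2] A. S. Bandeira, A. Lodhia, P. Rigollet, Marčenko–Pastur law for Kendall's tau, *Electron. Commun. Probab.* 22 (2017).

[3] A. S. Bandeira, R. van Handel, Sharp nonasymptotic bounds on the norm of random matrices with independent entries, *Ann. Probab.* 44 (2016) 2479–2506.

[4] Z. Bao, Tracy–Widom limit for Kendall's tau, *Ann. Statist.* 47 (2019) 3504–3532.

[5] Z. W. Birnbaum, O. M. Klose, Bounds for the variance of the Mann–Whitney statistic, *Ann. Math. Statist.* 28 (1957) 933–945.

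[6] J.-P. Bouchaud, P. Bousseyroux, T. Espana, M. Smerlak, Spectra of high-dimensional Spearman correlation matrices under scale-mixture dependence, arXiv:2607.25486 (2026).

[7] B. B. Chen, G. M. Pan, Convergence of the largest eigenvalue of normalized sample covariance matrices when $p$ and $n$ both tend to infinity with their ratio converging to zero, *Bernoulli* 18 (2012) 1405–1420.

[8] C.-P. Diez, Free Stein kernel and moments maps, arXiv:2410.02470 (2024).

[9] N. Dörnemann, M. Fleermann, J. Heiny, Ties, tails and spectra: on rank-based dependency measures in high dimensions, preprint (2025).

[10] L. Erdős, P. Mühlbacher, Bounds on the norm of Wigner-type random matrices, arXiv:1802.05175 (2018).

[11] W. Hachem, P. Loubaton, J. Najim, Deterministic equivalents for certain functionals of large random matrices, *Ann. Appl. Probab.* 17 (2007) 875–930.

[12] W. Hoeffding, A class of statistics with asymptotically normal distribution, *Ann. Math. Statist.* 19 (1948) 293–325.

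[13] R. Shevade, M. Bhattacharjee, Limiting spectral distribution of moderately large Kendall's correlation matrix and its application, arXiv:2603.08353 (2026).

[14] M. Talagrand, A new look at independence, *Ann. Probab.* 24 (1996) 1–34.

[15] Y. Zhu, A graphon approach to limiting spectral distributions of Wigner-type matrices, arXiv:1806.11246 (2018).
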